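\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}

\title{A Square-Root Law for the Cost of Multiple Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings collected by a recommender system are a biased sample of all user-item pairs. Multiple robust (MR) methods remove the bias when any one of $L$ candidate propensity and imputation models is correct, but they run every candidate on every record. We determine how many model calls this protection requires in the worst case. We assume independent records, missingness at random with a known overall rate, bounded errors, bounded normalized inverse propensities, and fixed candidates that are accessed as black boxes. For all sufficiently small $\eps$ and every $L$, we prove that $\Theta(\sqrt L/\eps^2+L/\eps)$ calls are necessary and sufficient to estimate the ideal loss within $\eps$ with constant probability. Thus root-$n$ accuracy with $L\le n$ candidates costs $\Theta(\sqrt L)$ calls per record. If no candidate is correct, our estimator still satisfies a doubly robust product bound for the best pair of candidates. Protection for convex combinations of the candidates is more expensive: it takes $\Theta(L/\eps^2)$ calls when $L\log(1/\eps)\le1/\eps$. Finally, for binary ratings and $L\le\eps^{-4/3}$, MR learning of any countable class of VC dimension $d$ to excess risk $\eps$ takes $\Theta((d+\sqrt L)/\eps^2)$ calls. The costs of learning and of robustness therefore add rather than multiply.
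\end{abstract}

\section{Introduction}

Recommender systems (RS) are trained on the ratings that users happen to give, and are then deployed on all user-item pairs. The two distributions differ, so the loss on observed ratings is a biased estimate of the ideal loss. One can correct the bias by imputing the missing errors \citep{Steck2013}, by inverse propensity weighting \citep{Schnabel2016}, or by a doubly robust (DR) combination that is valid when either of its two models is correct \citep{Robins1994,Wang2019}. \citet{Li2023} brought multiple robust (MR) estimation to RS. Their estimator takes $J$ propensity models and $K$ imputation models, and is consistent when one of them, or a linear combination within one list, is correct.

This protection has a cost. The candidates are typically factorization models or neural networks, and each evaluation requires a forward pass. DR needs two evaluations per record, whereas MR needs $L=J+K$. \citet{Li2023} name the computational burden, and the embedding of MR in a learning procedure, as the challenges in this area. Selecting a model first does not obviously help. When the other list is wrong, the usual DR bound guarantees bias $\eps$ only if the selected model is within $L_2$ distance of order $\eps$ of the truth. As we show below, finding such a model takes order $L/\eps^2$ calls. This is as much as running all candidates on the $1/\eps^2$ records that accuracy $\eps$ requires.

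In this paper, we find the order of this cost. We work with independent records, missingness at random with a known overall rate, bounded errors and normalized weights, and fixed black-box candidates. For a sufficiently small accuracy $\eps$ and constant success probability, the worst-case number of model calls is as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Task & What is assumed correct & Calls & Range\\
\hline
Estimation & one candidate & $\Theta(\sqrt L/\eps^2+L/\eps)$ & all $L$\\
Estimation & a convex combination & $\Theta(L/\eps^2)$ & $L\log(1/\eps)\le1/\eps$\\
Binary learning, VC dim.\ $d$ & one candidate & $\Theta((d+\sqrt L)/\eps^2)$ & $L\le\eps^{-4/3}$\\
\hline
\end{tabular}
\end{center}

No logarithmic factors are hidden, and the lower bounds hold for adaptive procedures with arbitrarily many records. The first bound is attained by a budgeted multiple robust (BMR) estimator. It makes a coarse choice from each list, and then uses about $\sqrt L$ further candidates to cancel the effect of having chosen wrongly. It need not identify the correct candidate, and it is not told which list contains it. The third bound shows that, in its range, learning with $L\le d^2$ candidates takes only a constant factor more calls than learning with a single pair.

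\section{Related Work}

\noindent{\bf Multiple Robustness.}
MR estimators of a mean were introduced by \citet{HanWang2013}, and were developed through regression and calibration by \citet{Chan2013} and \citet{ChanYam2014}. \citet{DuanYin2017} simplified the optimization by first compressing each list into one model. Evaluating the compressed model still evaluates all of its members. The same is true of the regression used by \citet{Li2023}. To our knowledge, no earlier MR procedure has a worst-case root-$n$ guarantee with $o(L)$ calls per record, and no lower bound on the number of calls was known.

\smallskip\noindent{\bf Black-box Nuisance Models.}
\citet{GuEtAl2026} and \citet{Gu2026} improved on double machine learning by enforcing moment conditions against differences of members of a model class. For the partial linear model, \citet{Gu2026} proved that the optimal error is $n^{-1/2}$ plus the product of the approximation errors plus the squared stochastic error, and gave extensions to treatment effects. Our bound on the number of records has the same form and rests on the same principle. Our contribution is the number of calls.

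\smallskip\noindent{\bf Learning under a Query Budget.}
Costly access to experts or attributes has been studied for prediction \citep{CesaBianchi2011,Seldin2014}. The closest access model is that of \citet{Saad2021}, who obtain fast rates for aggregation under a budget of expert queries. \citet{CowenBreen2026} allocate a budget among several predictors to reduce the variance of a mean estimate. These works do not treat a selection bias that only an unknown member of the list can remove.

\smallskip\noindent{\bf Tools.}
Our selection steps adapt median elimination \citep{EvenDar2006}. The correction step is a form of multiaccuracy boosting \citep{HebertJohnson2018}, run as a game between online learners \citep{Haghtalab2023}. The fact that multiaccuracy protects a mean against a class of propensities is due to \citet{Kim2022}. The weights follow the Prod update with excess losses \citep{CesaBianchi2007,Gaillard2014}. Changing the potential to remove a logarithm under partial feedback goes back to \citet{Audibert2010}.

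\section{The Proposed Method}

\subsection{Problem Definition and Preliminary}

A random user-item pair has features $x$, an observation indicator $o\in\{0,1\}$, and a prediction error $e\in[0,1]$ that is seen only when $o=1$. We assume that $o$ and $e$ are independent given $x$. Write
\[
p(x)=\P(o=1\mid x),\qquad m(x)=\E[e\mid x],\qquad \rho=\P(o=1),\qquad \cE_{ideal}=\E[e].
\]
The observation rate $\rho$ is known. We are given propensity models $\hat p_1,\dots,\hat p_J$ and $[0,1]$-valued imputation models $\hat m_1,\dots,\hat m_K$, where $J,K\ge1$ and $L=J+K$. They are fixed before the data are drawn. For a known $\Gamma\ge2$, the normalized weights $\rho/p$ and $\rho/\hat p_j$ lie in $(0,\Gamma]$. The rate $\rho$ itself may be arbitrarily small. An instance is \emph{covered} if some $\hat p_j$ equals $p$ or some $\hat m_k$ equals $m$.

A procedure may request any fixed finite number of independent records from the population, and from the population conditioned on $o=1$. For each record it sees $o$, $oe$ and some cheap features $v=v(x)$ at no charge. It can use the rest of $x$ only through \emph{calls}. One call returns the value of one candidate on one record. Calls may be randomized and adaptive. The \emph{budget} of a procedure is the largest number of calls it can make. Throughout, $C$ denotes an absolute constant that may change from line to line, and the constants in $O(\cdot)$ depend only on $\Gamma$.

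It is convenient to treat the two lists symmetrically. Let $\mu$ be the law of $x$ given $o=1$, and let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L_2(\mu)$. Define
\[
\theta_1=\frac{\rho}{\Gamma p},\quad \cF_1=\Big\{\frac{\rho}{\Gamma\hat p_j}\Big\}_{j\le J},\qquad
\theta_2=m,\quad \cF_2=\{\hat m_k\}_{k\le K},\qquad
\Delta_\sigma=\min_{f\in\cF_\sigma}\|f-\theta_\sigma\|.
\]
All these functions take values in $[0,1]$. The population law of $x$ has density $\rho/p$ with respect to $\mu$, so $\cE_{ideal}=\Gamma\ip{\theta_1}{\theta_2}$. For a side $\sigma\in\{1,2\}$, the other side is $\sigma'=3-\sigma$.

A \emph{draw} consists of a population record $x'$ and an independent observed record $(x,e)$. It defines the linear statistics $S_1(f)=f(x')/\Gamma$ and $S_2(f)=ef(x)$. For both sides,
\begin{equation}\label{eq:S}
\E S_\sigma(f)=\ip{\theta_\sigma}{f},\qquad \E S_\sigma(f)^2\le\|f\|^2,\qquad |S_\sigma(f)|\le\|f\|_\infty .
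\end{equation}
For a $[0,1]$-valued function $\phi$ of $v$, put $\psi(\phi)=\ip{\theta_1}{\phi\theta_2}$. Estimation needs only $\phi=1$, and other choices will be used for learning. By \eqref{eq:S}, the DR statistic built from functions $u_1,u_2$ satisfies
\begin{equation}\label{eq:DR}
\E\big[S_1(\phi u_2)+S_2(\phi u_1)-(\phi u_1u_2)(x)\big]=\psi(\phi)-\ip{\theta_1-u_1}{\phi(\theta_2-u_2)}.
\end{equation}

\subsection{Budgeted Multiple Robust Estimator}

\begin{theorem}[Square-Root Law]\label{th:main}
Let $J,K\ge1$ and $0<\eps\le10^{-4}$.

(a) There is an estimator $\cE_{BMR}$ with budget $O(\sqrt L/\eps^2+L/\eps)$ that uses $O(1/\eps^2+(\log L)/\eps)$ draws and, on every instance, satisfies
\[
|\cE_{BMR}-\cE_{ideal}|\le\eps+C\min_j\Big\|\frac{\rho}{\hat p_j}-\frac{\rho}{p}\Big\|\cdot\min_k\|\hat m_k-m\|
\]
with probability at least $0.9$. On covered instances the second term is zero.

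(b) Every procedure whose error is at most $\eps$ with probability at least $2/3$ on all covered instances has budget $\Omega(\sqrt L/\eps^2+L/\eps)$.
\end{theorem}

All lower bounds are proved in Section~\ref{sec:lower}. To see the idea behind (a), suppose that one propensity model is correct. With $L/\delta^2$ calls we can find a candidate $a_1$, the \emph{anchor}, within distance $O(\delta)$ of it. By \eqref{eq:DR}, it is then enough to find an imputation $u_2$ whose residual has inner product $O(\eps)$ with $f-a_1$ for each nearby candidate $f$. A violation of this condition lets us reduce $\|\theta_2-u_2\|^2$ by order $\eps^2/\delta^2$, by adding a multiple of $f-a_1$ to $u_2$. Hence about $R=\delta^2/\eps^2$ candidates suffice to build $u_2$. Finding the anchor and running $u_2$ on $1/\eps^2$ records costs
\[
\frac{L}{R\eps^2}+\frac{R}{\eps^2},
\]
which is smallest at $R=\sqrt L$. The remaining difficulties are to find the $R$ candidates cheaply, and to do so without knowing which list is correct. We begin with the anchor.

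\begin{lemma}[Anchor]\label{lem:anchor}
For $\sigma\in\{1,2\}$ and $0<\delta\le1$, a procedure with $O(L/\delta^2)$ calls and $O((\log L)/\delta^2)$ draws finds $a_\sigma\in\cF_\sigma$ such that $\|a_\sigma-\theta_\sigma\|^2\le4\Delta_\sigma^2+3\delta^2$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Drop the index $\sigma$, and let $\ell_f=f(x)^2-2S(f)$. By \eqref{eq:S}, the variable $\ell_f-\ell_\theta$ is bounded by $3$ in absolute value, has mean $\|f-\theta\|^2$, and has second moment at most $16\|f-\theta\|^2$. Let $D_f=\|f-\theta\|^2+\delta^2$, and let $\hat D_f$ be $\delta^2$ plus the average of $\ell_f-\ell_\theta$ over $n$ draws. Ranking by $\hat D_f$ is the same as ranking by the average of $\ell_f$, so it does not require $\theta$. Call $f$ \emph{accurate} if $|\hat D_f-D_f|\le\alpha D_f$. For $\alpha\le1$, Bernstein's inequality gives
\[
\P(f\text{ is not accurate})\le2\exp(-n\alpha^2\delta^2/35).
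\]

Run $I=\lceil\log_2\log_2(2L)\rceil$ rounds with fresh draws. In round $i$, take $\alpha=(i+2)^{-2}$ and $n=O(i^5/\delta^2)$, so that this probability is at most $\gamma_i=2^{-i}/600$. Keep the better half of the list, rounding up. By Markov's inequality, with probability at least $1-3\gamma_i$ the minimizer of $D_f$ is accurate and fewer than half of the members are inaccurate. Then either the minimizer is kept, or an accurate member ranked above it is kept. So $\min_fD_f$ grows by a factor of at most $(1+\alpha)/(1-\alpha)$.

There remain $O(L/\log L)$ candidates. With $O((\log L)/\delta^2)$ further draws, all of them are accurate for $\alpha=1/4$ with probability at least $0.995$. Return the one ranked first. The total failure probability is at most $0.01$, and the total growth factor is at most $\prod_{k\ge2}(1-k^{-2})^{-2}=4$. Thus $D_a\le4(\Delta^2+\delta^2)$. The number of calls is $O(\sum_iL2^{-i}i^5+L)/\delta^2$, and the number of draws is $O(I^6+\log L)/\delta^2$.
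\end{proof}

Algorithm~\ref{alg} corrects the anchor of one side. Its input includes a finite indexed family $\cA$ of $[-1,1]$-valued functions that contains $0$ and is closed under negation. The weight $W_t(g)$ records how useful $g$ has been, and determines how often $g$ is evaluated. The scalar $Y_t$ acts as a gate. It starts very small, so that a good anchor is likely to be left unchanged.

\begin{algorithm}[t]
\caption{Sparse Correction of an Anchor}\label{alg}
\KwIn{a side with statistic $S$, an anchor $a$, a family $\cA$, parameters $R\ge1$ and $0<\delta\le1$}
$\lambda\gets1/500$, \ $\Lambda\gets1+\log(|\cA|/\delta^2)$, \ $T\gets\lceil R\Lambda\rceil$\;
$u_1\gets a$, \ $Y_1\gets\lambda\delta^2$, \ $W_1(g)\gets1$ for all $g\in\cA$\;
\For{$t=1,\dots,T$}{
$\pi_t(g)\gets\dfrac{W_t(g)+1}{W_t(g)+1+\Lambda}$ for all $g$, \ and \ $\kappa_t\gets\dfrac{Y_t}{1+Y_t}$\;
Sample, independently: a member $g_t\in\cA$ with probability proportional to $\pi_t(g)W_t(g)$, flags $I_t(g)\sim\mathrm{Bernoulli}(\pi_t(g))$ for all $g$, and a fresh draw\;
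For $g_t$ and each flagged $g$, compute $G_t(g)=2S(g)-2u_t(x)g(x)-g(x)^2$\;
$W_{t+1}(g)\gets W_t(g)\{1+I_t(g)r_t(g)\}$, where $r_t(g)=\lambda\{G_t(g)-g(x)^2-G_t(g_t)+g_t(x)^2\}$\;
$Y_{t+1}\gets Y_t(1+\eta_t)$, where $\eta_t=\lambda\{G_t(g_t)-1/R\}$\;
With an independent coin of probability $\kappa_t/\Lambda$, make the \emph{update} $u_{t+1}\gets\clip_{[0,1]}(u_t+g_t)$. Otherwise $u_{t+1}\gets u_t$\;
}
\KwOut{$\bar u=T^{-1}\sum_{t\le T}u_t$}
\end{algorithm}

Let $N$ be the number of updates. The value of any $u_t$, and of $\bar u$, at a record is determined by the values there of $a$ and of the $N$ functions used in the updates.

\begin{lemma}[Sparse Correction]\label{lem:corr}
Let $\theta$ be the target of the given side, and let $\beta=\|\theta-a\|^2+\delta^2\le2$. Then:

(a) $\E\|\theta-\bar u\|^2\le\beta$ and $\E N\le R\beta$.

(b) The expected number of evaluations of $a$ and of members of $\cA$ is at most $C(R|\cA|+R^2\Lambda)$.

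(c) For each $g\in\cA$ with $\|g\|^2\le16/R$, we have $\E|\ip{\theta-\bar u}{g}|\le C/R$.
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given the rounds before $t$. Put
\[
c_t(g)=\ip{\theta-u_t}{g},\qquad \bar c_t=\E_tc_t(g_t),\qquad \nu_t=\E_t\|g_t\|^2 .
\]
By \eqref{eq:S}, we have $|G_t(g)|\le5$, $\E_tG_t(g)^2\le25\|g\|^2$ and $\E_tG_t(g)=2c_t(g)-\|g\|^2$. Hence $|r_t(g)|$ and $|\eta_t|$ are at most $1/2$, all weights remain positive, and
\begin{align}
\E_tr_t(g)&=2\lambda\{c_t(g)-\|g\|^2-\bar c_t+\nu_t\}, &\E_tr_t(g)^2&\le72\lambda^2(\|g\|^2+\nu_t),\label{eq:r}\\
\E_t\eta_t&=\lambda(2\bar c_t-\nu_t-1/R), &\E_t\eta_t^2&\le50\lambda^2(\nu_t+1/R).\label{eq:eta}
\end{align}

(a) Consider the nonnegative potential
\[
\Psi_t=\|\theta-u_t\|^2+\frac{\log(1+Y_t)}{\lambda\Lambda},
\]
for which $\Psi_1\le\beta$. Clipping does not increase the distance to $\theta$. So the conditional expected change of the first term is at most $-(\kappa_t/\Lambda)(2\bar c_t-\nu_t)$. The change of $\log(1+Y_t)$ is $\log(1+\kappa_t\eta_t)\le\kappa_t\eta_t$. By \eqref{eq:eta},
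\[
\E_t\Psi_{t+1}\le\Psi_t-\frac{\kappa_t}{\Lambda R}.
\]
It follows that $\E\|\theta-u_t\|^2\le\beta$ for all $t$, and that $\E N=\E\sum_t\kappa_t/\Lambda\le R\beta$. Convexity gives the bound for $\bar u$. We also obtain
\begin{equation}\label{eq:Y}
\E\log(1+Y_{T+1})\le\lambda\Lambda\beta\le\Lambda .
\end{equation}

(b) The law of $g_t$ and \eqref{eq:r} give $\sum_g\pi_t(g)W_t(g)\E_tr_t(g)=0$. So $\sum_gW_t(g)$ is a martingale with mean $|\cA|$. Since $\pi_t(g)\le(W_t(g)+1)/\Lambda$, the expected number of flags in a round is at most $2|\cA|/\Lambda$. A round also evaluates $g_t$, $a$ and at most $N$ further functions. Each evaluation is made on at most two records. The claim follows from $\E N\le2R$ and $T\le2R\Lambda$.

(c) Let $\chi(W)=\log W+\Lambda\log\frac{W}{W+1}$. Applying $\log z\ge1-1/z$ twice gives, for $r>-1$,
\[
\chi(W(1+r))-\chi(W)=\log(1+r)+\Lambda\log\frac{(1+r)(W+1)}{W(1+r)+1}\ge\frac{r}{1+r}\Big(1+\frac{\Lambda}{W+1}\Big).
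\]
For $W=W_t(g)$, the last factor is exactly $1/\pi_t(g)$. Fix $g$ with $\|g\|^2\le16/R$, and define
\[
\xi_t=\frac{I_t(g)}{\pi_t(g)}\cdot\frac{r_t(g)}{1+r_t(g)}+\frac{\eta_t}{1+\eta_t}.
\]
Then $\xi_t$ is at most the increment of $\chi(W_t(g))+\log Y_t$. Since $\chi(W)\le\log W$ and $\chi(1)=-\Lambda\log2$,
\begin{equation}\label{eq:V}
\sum_{t\le T}\xi_t\le V:=\log(1+W_{T+1}(g))+\Lambda\log2+\log(1+Y_{T+1})+\log(1/Y_1).
\end{equation}
Here $V\ge0$. Moreover $\E V\le C\Lambda$, by \eqref{eq:Y} and $\E W_{T+1}(g)\le|\cA|$.

For $|z|\le1/2$ we have $z/(1+z)\ge z-2z^2$ and $|z/(1+z)|\le2|z|$. The flag $I_t(g)$ is conditionally independent of $r_t(g)$. When \eqref{eq:r} and \eqref{eq:eta} are added, the terms in $\bar c_t$ cancel, and we get
\begin{align}
\E_t\xi_t&\ge\lambda\{2c_t(g)-2\|g\|^2+\nu_t-1/R\}-144\lambda^2(\|g\|^2+\nu_t)-100\lambda^2(\nu_t+1/R)\notag\\
&\ge\lambda\{2c_t(g)+\nu_t/2-40/R\}.\label{eq:drift}
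\end{align}
Since $1/\pi_t(g)\le2\Lambda$, we also have $\E_t\xi_t^2\le C\Lambda(\nu_t+1/R)$.

First apply \eqref{eq:V} and \eqref{eq:drift} to the member $g=0$ and take expectations. This shows that $\E\sum_t\nu_t\le C\Lambda$. Consequently, for the fixed $g$, the martingale $M=\sum_t(\xi_t-\E_t\xi_t)$ satisfies $\E M^2\le C\Lambda^2$. By \eqref{eq:V} and \eqref{eq:drift} again,
\[
2\lambda T\ip{\theta-\bar u}{g}=2\lambda\sum_tc_t(g)\le V+|M|+40\lambda T/R .
\]
The right side is nonnegative and has mean at most $C\Lambda$. As $T\ge R\Lambda$, the positive part of $\ip{\theta-\bar u}{g}$ has mean at most $C/R$. The same argument for $-g$ bounds the negative part.
\end{proof}

We can now define the BMR estimator. Let $0<\eps\le1/100$, and let $\Phi$ be a nonempty finite family of $[0,1]$-valued functions of $v$. Set
\[
R=\min\Big\{\sqrt L,\frac1{100\eps}\Big\}\ge1,\qquad \delta^2=R\eps^2\le\eps/100 .
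\]
Each of the following steps uses fresh draws.
\begin{enumerate}
\item Find anchors $a_1,a_2$ by Lemma~\ref{lem:anchor}.
\item For each side $\sigma$, run Algorithm~\ref{alg} from $a_\sigma$ to obtain $\bar u_\sigma$, with $N_\sigma$ updates. Use the family built from the \emph{other} list,
\[
\cA_\sigma=\Big\{\pm\phi\cdot\clip_{[-1,1]}\Big(\frac{f-a_{\sigma'}}{R\eps}\Big):f\in\cF_{\sigma'},\ \phi\in\Phi\Big\}.
\]
\item For $\phi\in\Phi$, let $\hat\psi(\phi)$ be the average over $\lceil\eps^{-2}\rceil$ draws of the DR statistic in \eqref{eq:DR}, built from $\bar u_1,\bar u_2$.
\end{enumerate}
If the number of calls is about to exceed $100$ times the bound on its expectation derived below, the procedure stops and returns $0$.

\begin{proposition}[Accuracy and Cost of BMR]\label{prop}
For each $\phi\in\Phi$, with probability at least $0.9$,
\[
|\hat\psi(\phi)-\psi(\phi)|\le C(\eps+\Delta_1\Delta_2).
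\]
The budget is $O(\sqrt L/\eps^2+L/\eps+L^{3/2}\log(L|\Phi|/\eps))$. If $|\Phi|=1$, the last term can be omitted, and the number of draws is $O(1/\eps^2+(\log L)/\eps)$.
\end{proposition}

\begin{proof}
\emph{Accuracy.} With probability at least $0.98$, both anchors satisfy the bound in Lemma~\ref{lem:anchor}. Condition on such anchors. Then $\beta\le4(\Delta_\sigma^2+\delta^2)$ on side $\sigma$. By Lemma~\ref{lem:corr}(a) and Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{eq:L2}
\|\theta_\sigma-\bar u_\sigma\|^2\le400(\Delta_\sigma^2+\delta^2)\qquad\text{for }\sigma=1,2 .
\end{equation}
If $\Delta_1$ and $\Delta_2$ both exceed $\delta$, the bias in \eqref{eq:DR} is at most $800\Delta_1\Delta_2$ by Cauchy--Schwarz.

Otherwise, by symmetry, assume $\Delta_1\le\delta$. Lemma~\ref{lem:corr}(a) gives
\[
\P(N_1\ge1)\le8R\delta^2=8R^2\eps^2<0.001 .
\]
Outside this event, $\bar u_1=a_1$. Let $f^*\in\cF_1$ attain $\Delta_1$, so that $\|f^*-a_1\|\le4\delta$. Put $g^*=\clip_{[-1,1]}((f^*-a_1)/(R\eps))$, and write
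\[
\theta_1-a_1=(\theta_1-f^*)+R\eps g^*+\zeta .
\]
The clipping remainder satisfies $|\zeta|=(|f^*-a_1|-R\eps)_+\le(f^*-a_1)^2/(4R\eps)$. Hence $\E_\mu|\zeta|\le4\eps$. Also $\phi g^*\in\cA_2$ and $\|\phi g^*\|^2\le16/R$. By Lemma~\ref{lem:corr}(c), $|\ip{\theta_2-\bar u_2}{\phi g^*}|\le C/R$ with probability at least $0.99$. Using \eqref{eq:L2} for the first term of the decomposition and $|\theta_2-\bar u_2|\le1$ for the last, we obtain
\[
|\ip{\theta_1-\bar u_1}{\phi(\theta_2-\bar u_2)}|\le20\Delta_1(\Delta_2+\delta)+C\eps+4\eps\le20\Delta_1\Delta_2+C\eps ,
\]
where we used $\Delta_1\delta\le\delta^2\le\eps$.

The summands in Step 3 lie in $[-1,2]$. By Chebyshev's inequality, their average is within $15\eps$ of its conditional mean with probability at least $0.99$. Early stopping has probability at most $0.01$. The failure probabilities sum to less than $0.1$.

\emph{Cost.} Step 1 makes $O(L/(R\eps^2))=O(\sqrt L/\eps^2+L/\eps)$ calls. Evaluating a member of $\cA_\sigma$ takes two calls. So Step 3 makes $O((1+N_1+N_2)/\eps^2)$ calls, which is $O(\sqrt L/\eps^2)$ in expectation.

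Step 2 has $O(R\Lambda)$ rounds, where $\Lambda=O(\log(L|\Phi|/\eps))$. No round needs more than $2L$ calls, which proves the general bound. If $|\Phi|=1$, then $|\cA_\sigma|\le2L$, and Lemma~\ref{lem:corr}(b) bounds the expected cost by $O(RL+R^2\Lambda)$. In this case
\[
R\Lambda=O\big(\sqrt L\log L+\eps^{-1}\log(1/\eps)\big)=O(L+\eps^{-2}),
\]
so the expected cost is $O(RL+R/\eps^2)=O(L/\eps+\sqrt L/\eps^2)$. The number of draws is $O((\log L)/(R\eps^2)+R\Lambda+\eps^{-2})$, which is $O(\eps^{-2}+(\log L)/\eps)$.
\end{proof}

Theorem~\ref{th:main}(a) follows by taking $\Phi=\{1\}$, running BMR at accuracy $\eps/(C\Gamma)$, and setting $\cE_{BMR}=\Gamma\hat\psi(1)$. The median of $O(\log(1/\gamma))$ independent runs has failure probability at most $\gamma$.

The condition of \citet{Li2023} is weaker than coverage, since it allows the truth to be a combination of candidates. The next theorem shows that the saving disappears under that condition. As in their work, combinations are taken within one list, and propensity models are combined on the inverse scale.

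\begin{theorem}[Cost of Combinations]\label{th:comb}
Let $0<\eps\le10^{-4}$, and require error at most $\eps$ with probability at least $2/3$.

(a) Let $1\le s<\max(J,K)$ be an integer with $sL\le(48\eps)^{-4}$. Meeting the requirement whenever $\theta_1$ or $\theta_2$ is an average of at most $s$ members of its list needs budget $\Omega(\sqrt{sL}/\eps^2)$.

(b) Let $L\log(1/\eps)\le1/\eps$. The smallest budget that meets the requirement whenever $\theta_1$ or $\theta_2$ lies in the convex hull of its list is $\Theta(L/\eps^2)$. In particular, the lower bound holds for linear combinations.
\end{theorem}

\begin{proof}[Proof of the upper bound in (b)]
Replace each list by the combinations whose coefficients lie in an $\ell_1$-net of the simplex of radius $\eps$. Each new list has at most $(3/\eps)^L$ members, and the new lists satisfy $\Delta_1\Delta_2\le\eps$. By Proposition~\ref{prop}, BMR on the new lists has error $O(\eps)$ and uses $O(\eps^{-2}+L\log(3/\eps)/\eps)=O(\eps^{-2})$ draws. On each draw, $2L$ calls to the original candidates determine all the new ones. Rescaling $\eps$ by a constant completes the proof.
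\end{proof}

\subsection{Multiple Robust Learning with a Budget}

We now turn from evaluating a prediction model to training one. Let the rating $y$ be binary, and let it take the place of $e$ in the definitions above. The imputation models are then candidates for $\P(y=1\mid x)$, which determines the imputed error of every predictor. Let $\cH$ be a class of $\{0,1\}$-valued predictors based on the cheap features $v$, and write $\cE_{ideal}(h)=\P(h(v)\ne y)$. We take $\cH$ countable to avoid questions of measurability. As before, only calls to the candidates are charged, so optimization over $\cH$ is free.

\begin{theorem}[Cost of Multiple Robust Learning]\label{th:learn}
Let $\cH$ have VC dimension $d$, with $1\le d<\infty$. Let $0<\eps\le10^{-4}$ and $L\le\eps^{-4/3}$. The smallest budget with which a procedure returns $\hat h$ satisfying
\[
\cE_{ideal}(\hat h)\le\inf_{h\in\cH}\cE_{ideal}(h)+\eps
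\]
with probability at least $2/3$ on every covered instance is $\Theta((d+\sqrt L)/\eps^2)$. The upper bound is attained with $\hat h\in\cH$. The lower bound holds even if $\hat h$ may be any binary function of $v$.
\end{theorem}

We use the following consequence of Theorems 2.6.4 and 2.14.1 of \citet{vdVW1996}. If $(v_i,\xi_i)$ are independent copies of $(v,\xi)$, then
\begin{equation}\label{eq:VC}
\E\sup_{h\in\cH}\Big|\frac1n\sum_{i\le n}h(v_i)\xi_i-\E[h(v)\xi]\Big|\le C\sqrt{\frac{d\,\E\xi^2}{n}} .
\end{equation}

\begin{proof}[Proof of the upper bound]
We have $\cE_{ideal}(h)=\E y+\Gamma\cR(h)$, where $\cR(h)=\ip{\theta_1}{h}-2\psi(h)$. It suffices to minimize $\cR$ within $C\eps$ and then rescale $\eps$. Let $f^*$ be a correct candidate.

\emph{One predictor for each candidate.} Find anchors with $\delta^2=\sqrt L\eps^2\le1$. Let $\hat\E_1$ and $\hat\E_2$ denote averages over $n_1=\lceil d/\eps^2\rceil$ and $n_2=\lceil d\sqrt L\rceil$ fresh draws. For $f\in\cF_\sigma$, let $h_f\in\cH$ minimize
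\[
\hat\cR_f(h)=\hat\E_1S_1(h)-2\hat\E_1S_{\sigma'}(ha_\sigma)-2\hat\E_2S_{\sigma'}\big(h(f-a_\sigma)\big).
\]
For $f=f^*=\theta_\sigma$, this criterion has mean $\cR(h)$. Each of its three averages has the form in \eqref{eq:VC}. The first two have $\E\xi^2\le1$. If the anchor step succeeded, the third has $\E\xi^2\le3\delta^2$. Since $d\delta^2/n_2\le\eps^2$, Markov's inequality gives
\[
\cR(h_{f^*})\le\inf_{h\in\cH}\cR(h)+C\eps
\]
with probability at least $0.95$. The number of calls is $O(L/\delta^2+n_1+Ln_2)$. This is $O((d+\sqrt L)/\eps^2)$, because $L^{3/2}\le\eps^{-2}$.

\emph{Selection among the predictors.} For a sublist $\cL$ of the candidates, define a level-$i$ estimate of $\cR(h)$ as follows. Estimate $\ip{\theta_1}{h}$ directly, which needs no calls. Estimate $\psi(h)$ by the median of $O(i)$ runs of BMR on $\cL$ at accuracy $\eps/i^2$, taking for $\Phi$ the predictors being compared. If $\cL$ has no candidate on one side, use a constant function there. When $f^*\in\cL$, Proposition~\ref{prop} makes each estimate accurate within $\eps_i=C\eps/i^2$, except with probability $\gamma_i=2^{-i}/100$.

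The procedure $\mathrm{Select}_i(\cL)$ returns $h_f$ if $\cL=\{f\}$. Otherwise it does the following.
\begin{enumerate}
\item Form level-$i$ estimates of $\cR(h_f)$ for all $f\in\cL$. Let $\cL'$ consist of the $\lceil|\cL|/2\rceil$ candidates with the smallest estimates.
\item Let $h'=\mathrm{Select}_{i+1}(\cL')$, and let $h''$ be the predictor of a uniformly random member of $\cL'$.
\item Form fresh level-$i$ estimates of $\cR(h')$ and $\cR(h'')$, again using all of $\cL$. Return the predictor with the smaller estimate.
\end{enumerate}
We claim that if $f^*\in\cL$, the output $h$ satisfies
\[
\cR(h)\le\cR(h_{f^*})+4\sum_{k\ge i}\eps_k
\]
except with probability $5\sum_{k\ge i}\gamma_k$. The proof is by induction on $|\cL|$, and the case $|\cL|=1$ is immediate.

The expected number of inaccurate estimates in Step 1 is at most $\gamma_i|\cL|$. So the Step 1 estimate for $h''$ is inaccurate with probability at most $2\gamma_i$. Thus, except with probability $5\gamma_i$, that estimate, the one for $h_{f^*}$, and both estimates in Step 3 are accurate. If $f^*\in\cL'$, the induction hypothesis applies to $h'$. If $f^*\notin\cL'$, then $h''$ was ranked ahead of $h_{f^*}$, so $\cR(h'')\le\cR(h_{f^*})+2\eps_i$. In both cases Step 3 loses at most $2\eps_i$ more. This proves the claim.

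Run $\mathrm{Select}_1$ on all candidates. Since $\sum_i\eps_i\le C\eps$, the output minimizes $\cR$ within $C\eps$, with overall probability at least $0.9$. The list at level $i$ has size $L_i=O(L2^{-i})$, so the selection costs
\[
O\Big(\sum_ii\Big\{\frac{i^4\sqrt{L_i}}{\eps^2}+\frac{i^2L_i}{\eps}+L_i^{3/2}\log\frac{iL}{\eps}\Big\}\Big)
=O\Big(\frac{\sqrt L}{\eps^2}+\frac L\eps+L^{3/2}\log\frac L\eps\Big)
\]
calls. For $L\le\eps^{-4/3}$ this is $O(\sqrt L/\eps^2)$.
\end{proof}

\section{Optimality Analysis}\label{sec:lower}

In this section, we prove the lower bounds in Theorems~\ref{th:main}--\ref{th:learn}.

\smallskip\noindent{\bf Instances.}
We always take $\rho=1/2$, and let $x$ contain a sign $z$ that is uniform under $\mu$. For a function $g$ with $|g|\le1$ and $\E_\mu g=0$, define two instances.
\begin{itemize}
\item In the \emph{propensity instance} of $g$, unobserved pairs have density $1+g$ with respect to $\mu$, and $e=(1+z)/2$. Then $\rho/p=1+g/2$.
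\item In the \emph{imputation instance} of $g$, unobserved pairs have density $1+z$, and $e$ is Bernoulli with mean $m=(1+g)/2$. Then $\rho/p=1+z/2$.
\end{itemize}
Both satisfy our assumptions with $\Gamma=2$, and in both
\begin{equation}\label{eq:target}
\cE_{ideal}=\frac12+\frac{\ip{g}{z}}4 .
\end{equation}
In the first two constructions, we use propensity instances if $J\ge K$, and imputation instances otherwise. The \emph{model of $g$} is the propensity $1/(2+g)$ in the first case, and the imputation $(1+g)/2$ in the second. The other list consists of constants.

\subsection{Nearly Tied Candidates}

This construction produces the square root. A procedure can either search for the correct candidate, or use all candidates as noisy measurements of $z$. We choose the noise so that both approaches are expensive, and show that no adaptive combination of them does better.

Let $1\le s<\max(J,K)$ and $B=\lfloor(\max(J,K)-1)/s\rfloor$. Then $sL/8\le Bs^2\le sL$. Fix $\tau,\delta\in[0,1/2]$. Let $x=(z,b_1,\dots,b_{Bs})$, where under $\mu$ the $b_l$ are signs that are independent given $z$, each with mean $\tau z$. The cheap features are constant.

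The longer list consists of the models of $\delta b_1,\dots,\delta b_{Bs}$, and is filled up with at least one copy of the model of $0$. A call therefore reveals at most one bit $b_l$ of one record. Partition the indices into $B$ blocks of size $s$. For a block $A$, let $\bar b_A=s^{-1}\sum_{l\in A}b_l$. The \emph{null} is the instance of $0$, and the \emph{alternative} $A$ is the instance of $\delta\bar b_A$. Let $P_0$ and $P_A$ be the corresponding laws of the transcript. The transcript consists of the random seed, all labels $(o_i,o_ie_i)$, and all calls with their answers.

\begin{lemma}[Information per Call]\label{lem:info}
Every procedure with budget $Q$ satisfies
\[
\frac1B\sum_A\KL(P_0\,\|\,P_A)\le2\delta^2Q\Big(\frac1{Bs^2}+\tau^4\Big).
\]
\end{lemma}

\begin{proof}
The likelihood ratio of the records $(x_i,o_i,o_ie_i)$, for alternative $A$ against the null, is $\prod_i(1+\delta\omega_i\bar b_{i,A})$. Here $\omega_i=1-o_i$ for propensity instances, and $\omega_i=o_i(2e_i-1)$ for imputation instances. Under the null and given the labels, the $x_i$ are independent, and $x_i\sim\mu$ whenever $\omega_i\ne0$.

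Each call is determined by the seed, the labels and the earlier answers. Conditioning on the transcript therefore only fixes the revealed bits of each record, and leaves the records independent. Hence
\[
\frac{dP_A}{dP_0}=\prod_{i:\,\omega_i\ne0}(1+\delta\omega_iM_{i,A}),\qquad M_{i,A}=\E_0[\bar b_{i,A}\mid\text{transcript}].
\]
We have $\E_0[\omega_iM_{i,A}]=0$, and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. So
\begin{equation}\label{eq:KL}
\KL(P_0\,\|\,P_A)\le\delta^2\,\E_0\sum_{i:\,\omega_i\ne0}M_{i,A}^2 .
\end{equation}

Fix a record with $\omega_i\ne0$. As the calls proceed, the conditional mean $M$ of its $\bar b_A$ is a martingale that starts at $0$. It moves only when a new bit of this record is revealed. Let $U$ be the set of its revealed indices, and let $Z$ be the current conditional mean of its sign $z$. Then
\[
M=\frac1s\Big(\sum_{l\in A\cap U}b_l+|A\setminus U|\,\tau Z\Big).
\]
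A new bit $b_l$ has conditional mean $\tau Z$. By Bayes' rule, it changes $Z$ to $Z'=(Z+\tau b_l)/(1+\tau Zb_l)$. Conditionally on the past,
\[
\E_0(Z'-Z)^2=\frac{\tau^2(1-Z^2)^2}{1-\tau^2Z^2}\le\tau^2 .
\]
The corresponding increment of $M$ is
\[
\frac{\mathbf 1\{l\in A\}}{s}(b_l-\tau Z)+\frac{|A\setminus(U\cup\{l\})|}{s}\,\tau(Z'-Z).
\]
Its conditional second moment is at most $2\cdot\mathbf 1\{l\in A\}/s^2+2\tau^4$. Martingale increments are orthogonal, so \eqref{eq:KL} gives
\[
\KL(P_0\,\|\,P_A)\le2\delta^2\big(\E_0Q_A/s^2+\tau^4Q\big),
\]
where $Q_A$ is the number of calls to candidates in block $A$. Now average over the blocks and use $\sum_AQ_A\le Q$.
\end{proof}

Suppose that $sL\le(48\eps)^{-4}$, and choose
\[
\tau=\tfrac12(Bs^2)^{-1/4},\qquad\delta=12\eps/\tau\le\tfrac12 .
\]
By \eqref{eq:target}, the ideal loss is $1/2$ under the null and $1/2+3\eps$ under each alternative. In all these instances, the correct model is an average of at most $s$ candidates. An estimator that is $\eps$-accurate with probability $2/3$ gives a test between the null and each alternative. The total variation distance between $P_0$ and $P_A$ is then at least $1/3$, so $\KL(P_0\,\|\,P_A)\ge2/9$ by Pinsker's inequality. Lemma~\ref{lem:info} gives
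\[
\frac29\le34\,\delta^2\tau^4Q=34\cdot144\,\eps^2\tau^2Q .
\]
Since $\tau^{-2}=4\sqrt{Bs^2}$, we conclude that
\begin{equation}\label{eq:lb1}
Q=\Omega\big(\sqrt{sL}/\eps^2\big).
\end{equation}

The same lemma justifies the claim about model selection in the introduction. Take $s=1$, $\tau=0$ and $\delta=5\eps$. The correct weights $\rho/p$, or the correct imputations $m$, then differ by $2.5\eps$ in $L_2(\mu)$ between the null and each alternative. So finding a candidate within $\eps$ of the correct one needs $\Omega(L/\eps^2)$ calls.

\subsection{Rare Disagreements}

Let $x=(z,\alpha)$, where under $\mu$ the variable $\alpha$ is Bernoulli$(12\eps)$ and independent of $z$. The cheap features are constant. World $0$ is the instance of $0$, and all members of the longer list are the model of $0$. World $l$ is the instance of $g=\alpha z$, and candidate $l$ alone is replaced by the model of $g$. All worlds are covered. By \eqref{eq:target}, the ideal losses of worlds $0$ and $l$ differ by $3\eps$.

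The joint law of the labels and the $\alpha_i$ is the same in every world, and under it the $\alpha_i$ are independent of the labels. Couple worlds $0$ and $l$ by using the same labels, the same $\alpha_i$ and the same seed. The two runs agree unless the run in world $0$ calls candidate $l$ on a record with $\alpha=1$. That run is independent of the $\alpha_i$. So this event has probability at most $12\eps\,\E_0Q_l$, where $Q_l$ counts the calls to candidate $l$. For an $\eps$-accurate estimator the probability must be at least $1/3$. Summing over $l$ gives
\begin{equation}\label{eq:lb2}
Q\ge\frac{\max(J,K)}{36\eps}\ge\frac{L}{72\eps}.
\end{equation}

\subsection{Complexity of the Prediction Class}

The last construction is a standard application of Assouad's method \citep{Tsybakov2009}. Let $x=(v,z,b)$. Under $\mu$, let $v$ be uniform on $d$ points shattered by $\cH$ and independent of $z$. Let $b$ be a sign with mean $\tau\vartheta_vz$ given $(v,z)$, where $\tau=20\eps$ and $\vartheta\in\{\pm1\}^d$ is unknown. Use the propensity instance of $g=b$ with $y=e$. Let all propensity candidates be correct, and all imputations be constant.

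In the population, $v$ is uniform and $\P(y=1\mid v)=1/2+\tau\vartheta_v/4$. A predictor with excess risk at most $\eps$ therefore recovers all but a tenth of the signs $\vartheta_v$. If this happens with probability at least $2/3$, the expected fraction of wrong signs is at most $0.4$.

Let $P_\vartheta$ be the law of the transcript, which now includes the cheap features, and let $\vartheta^v$ be $\vartheta$ with coordinate $v$ reversed. For uniform $\vartheta$, the expected fraction of wrong signs is at least $(1-\overline{\mathrm{TV}})/2$. Here $\overline{\mathrm{TV}}$ is the average over $\vartheta$ and $v$ of the total variation distance between $P_\vartheta$ and $P_{\vartheta^v}$. Thus $\overline{\mathrm{TV}}\ge0.2$.

The law of the free data does not depend on $\vartheta$, and $b=1$ on all unobserved records. Revealing $b$ on an observed record with feature $v$ contributes $\tau\log\frac{1+\tau}{1-\tau}\le4\tau^2$ to $\KL(P_\vartheta\,\|\,P_{\vartheta^v})$. Other calls contribute nothing. By the chain rule, the average of these divergences is at most $4\tau^2Q/d$. Pinsker's and Jensen's inequalities give $0.04\le2\tau^2Q/d$, that is,
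\begin{equation}\label{eq:lb3}
Q=\Omega(d/\eps^2).
\end{equation}
For $d=1$, an $\eps$-accurate estimate of $\E[e]$ also recovers the sign. So estimation needs $\Omega(1/\eps^2)$ calls for all $J$ and $K$.

\subsection{Completion of the Proofs}

\noindent{\bf Theorem~\ref{th:main}(b).}
The term $L/\eps$ is \eqref{eq:lb2}, and it dominates when $L>\eps^{-2}$. Suppose that $L\le\eps^{-2}$. Since $\eps\le10^{-4}$, we have $\eps^{-2}\le(48\eps)^{-4}$. If $\max(J,K)\ge2$, apply \eqref{eq:lb1} with $s=1$, for which all the instances are covered. If $J=K=1$, apply \eqref{eq:lb3} with $d=1$.

\smallskip\noindent{\bf Theorem~\ref{th:comb}.}
Part (a) is \eqref{eq:lb1}. For the lower bound in (b), take $s=\max(J,K)-1$ and note that $sL\le L^2\le\eps^{-2}$. If $J=K=1$, apply \eqref{eq:lb3} with $d=1$.

\smallskip\noindent{\bf Theorem~\ref{th:learn}.}
The term $d/\eps^2$ is \eqref{eq:lb3}, and it suffices when $J=K=1$. Otherwise use the instances behind \eqref{eq:lb1} with $s=1$, and fix $v$ at one shattered point. Let $y$ be $e$ times an independent Bernoulli variable of mean $1/(1+3\eps)$, and scale the imputation candidates by the same factor. The new instances are covered, and can be simulated from the old ones with the same calls.

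Now $2\E y-1$ equals $-3\eps/(1+3\eps)$ under the null and $3\eps/(1+3\eps)$ under each alternative. The wrong prediction at $v$ therefore has excess risk greater than $\eps$. So a learner yields a test between the null and each alternative, which is all that the proof of \eqref{eq:lb1} used. This gives the term $\sqrt L/\eps^2$. \qed

\section{Conclusion}

In this paper, we determined the worst-case number of black-box model calls that multiple robustness requires, for independent records with bounded errors and normalized weights. When one of $L\le n$ candidates is correct, root-$n$ estimation costs $\Theta(\sqrt L)$ calls per record. In the ranges of Theorems~\ref{th:comb} and~\ref{th:learn}, protection for convex combinations costs $\Theta(L)$ calls per record, and the cost of robustness in binary learning adds to the cost of the prediction class. We have not optimized the constants or evaluated BMR empirically. It remains open whether the bound $\sqrt{sL}/\eps^2$ is attained for intermediate $s$, and what learning costs when $L>\eps^{-4/3}$.

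\end{document}
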